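\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cP}{\mathcal{P}_\sigma}
\newcommand{\cPL}{\mathcal{P}^{\mathrm{Lip}}_\sigma}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\rd}{\mathsf{A}}
\allowdisplaybreaks

\title{Batch-size vs Multiple-epochs: An Epoch is Worth One Example}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large mini-batches leave few steps per pass over the data, and the usual remedy is to reshuffle and make more passes. We determine how much this remedy can achieve in the Stochastic Convex Optimization (SCO) model of Kale, Sekhari and Sridharan (2021), where the population loss is convex and the gradient variance is bounded, but individual losses may be non-convex. Our lower bounds cover every algorithm that accesses the data through values and derivatives of mini-batch losses. We prove three results:
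\begin{enumerate}
\item With $n$ samples, batch size $b\le n/2$ and $E$ reshuffled epochs, the optimal dimension-free excess risk is $\Theta\big(1/\sqrt n+\sqrt{b/(n+E)}\big)$, with no logarithmic factors. In the worst case, a whole extra epoch offsets large batches only as much as one extra example does.
\item Even if every individual loss is $1$-Lipschitz, $\Theta(nb)$ epochs are necessary and sufficient to recover the $1/\sqrt n$ rate of single pass SGD, whenever $\log n\ll b\le n/2$.
\item For an arbitrary sequence of batches, we lower bound the risk in terms of the supports of the vectors spanned by the batch indicators. This yields both lower bounds above.
\end{enumerate}
\end{abstract}

\section{Introduction}
Our subject is the problem
\[
\min_{w\in\R^d}\ F(w),\qquad F(w)=\En_{z\sim\mathcal D}[f(w;z)],
\]
which has to be solved from $n$ independent samples $z_1,\dots,z_n\sim\mathcal D$.

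\paragraph{Stochastic Convex Optimization (SCO).} We work in the model of \citet{kss}, whose only convexity requirement is
\[
\textbf{Assumption I: } F \text{ is convex.}
\]
Under standard boundedness conditions, one pass of Stochastic Gradient Descent (SGD) with batch size one has excess risk $O(1/\sqrt n)$ in any dimension. \citet{kss} studied two departures from this algorithm.

\paragraph{Large Batches Hurt.} They constructed a problem on which full-batch Gradient Descent (GD) has excess risk $\widetilde\Omega(n^{-5/12})$ for every step size and stopping time. This concerns one algorithm at one batch size, and leaves open what a better algorithm could do at intermediate batch sizes.

\paragraph{More Epochs Can Help.} They also constructed a problem on which $E$ passes of SGD attain $O(1/\sqrt{nE})$. On that problem, every pass is as good as $n$ new samples.

\paragraph{Can Epochs Pay for Batch-size?} Running $E$ reshuffled epochs at batch size $b$ provides $nE/b$ steps. Fresh batches would give risk $\sqrt{b/(nE)}$, so one might hope that about $b$ epochs make up for batches of size $b$. We show that for the best possible algorithm, \emph{the product $nE$ is replaced by the sum $n+E$}.

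\subsection{Our Contributions}
\begin{enumerate}
\item \textbf{Arbitrary Batch Schedules.} Section~\ref{sec:chains} associates a linear-algebraic quantity, the length of a longest \emph{chain}, with any sequence of batches. No algorithm has a better worst-case rate than SGD run for that many steps. With full batches the risk is $\Omega(1)$ for any prescribed number of steps.
\item \textbf{The Exact Trade-off.} Section~\ref{sec:law} contains our main result: under reshuffling, the minimax risk is $\Theta(1/\sqrt n+\sqrt{b/(n+E)})$. The first $n$ epochs thus improve on a single epoch by at most a constant factor. This holds for every positive bound on the variance, however small.
\item \textbf{Lipschitz Losses.} The hard problems for the exact trade-off have rare but very large gradients. Section~\ref{sec:lip} shows that the number of epochs needed to match single-sample SGD is still $\Theta(nb)$ when all gradients have norm at most one and $b\gg\log n$.
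\end{enumerate}

\subsection{Preliminaries}
Losses are differentiable, with $\En\nabla f(w;z)=\nabla F(w)$. For $\sigma\in(0,1]$, we normalize the second assumption of \citet{kss} as follows:
\[
\textbf{Assumption II: }\begin{cases}
F\text{ is $1$-Lipschitz and has a minimizer of norm at most }1,\\
\sup_w\En\|\nabla f(w;z)-\nabla F(w)\|^2\le\sigma^2.
\end{cases}
\]
Let $\cP$ be the class of problems satisfying both assumptions. Let $\cPL$ be the subclass in which every $f(\cdot\,;z)$ is $1$-Lipschitz. All constants in asymptotic notation are absolute.

\paragraph{Mini-batch Algorithms.} A \emph{schedule} is a sequence $B_1,\dots,B_T$ of nonempty subsets of $[n]$, independent of the sample. At step $t$, the algorithm picks any $w_t\in\R^d$ and receives the value and all existing derivatives at $w_t$ of
\[
F_{B_t}(w)=\frac1{|B_t|}\sum_{i\in B_t}f(w;z_i).
\]
It then outputs any point $w_{T+1}$. It has no other access to the problem. It may be randomized, may know the whole schedule in advance, and has unlimited memory, computation and precision. Momentum, clipping, preconditioning, added noise and explicit regularization all fit in this model.

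\paragraph{Reshuffling.} Let $b$ divide $n$ and put $k=n/b$. In each of $E$ epochs, $[n]$ is split into $k$ batches of size $b$ by an independent, uniformly random ordered partition. Thus $T=Ek$. For a class $\mathcal P$, define the dimension-free minimax risk
\[
\Risk(\mathcal P;n,b,E)=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{problems in $\mathcal P$ on }\R^d}\ \En[F(w_{T+1})]-\min F .
\]

\paragraph{SGD.} We use one classical guarantee \citep{ny}. On any problem in $\cP$, run $j$ steps of SGD from $0$ with step size $\eta$, using a fresh sample or a fresh batch at every step. Then the average iterate $\widehat w$ satisfies
\begin{equation}\label{eq:sgd}
\En[F(\widehat w)]-\min F\le\eta+\frac1{2\eta j}.
\end{equation}

\section{Related Work}
Regarding batch size, the closest results are the GD lower bound of \citet{kss} and the theorem of \citet{ackl} that every full-batch first-order method needs $\Omega(1/\varepsilon^4)$ steps to reach risk $\varepsilon$. The latter holds even for convex Lipschitz losses, where it is matched by stability bounds \citep{bfgt}, but it treats only $b=n$. Lower bounds for GD itself appear in \citet{akl}, and in lower dimension in \citet{ssk}, \citet{livni} and \citet{bl}. For general algorithms with reshuffled batches, the only earlier lower bound that we know is the classical $\Omega(\sigma/\sqrt n+1/\sqrt T)$ of \citet{ny}. Reshuffling creates a difficulty that is absent for full batches: linear combinations of batch gradients can isolate individual examples. \citet{abbe} also recover examples from precise batch gradients, in a setting where the learner designs the model.

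Regarding multiple epochs, \citet{vkl} give tight bounds for constant step size multi-pass SGD on convex losses, and show that it can overfit in its second epoch. \citet{echo} show that reusing batches can speed up learning when the losses are convex. Both works analyze particular algorithms. Convergence results for random reshuffling, such as \citet{liu}, concern the training loss.

Our construction borrows several tools. The population loss is the hard function of \citet{ny}, smoothed and capped by a norm term as in \citet{dg}, and hidden by a random rotation as in \citet{ws}. Writing the identities of examples into the iterate is an idea used by \citet{ssk}, \citet{livni} and \citet{vkl}. Making examples misbehave once they have been traced is in the spirit of fingerprinting attacks on adaptive data analysis \citep{hu,su}. What we add is an encoding that no algorithm can erase, and the resulting reduction to the linear algebra of the schedule. The analysis of that linear algebra adapts the unique-neighbor argument for expander codes \citep{ss} and the counting of minimal dependencies in random matrices \citep[see][]{kks}.

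\section{Batch Schedules and Chains}\label{sec:chains}
Suppose an algorithm keeps $w$ fixed over an interval $I$ of steps. It can then compute $\sum_iv_i\nabla f(w;z_i)$ for every $v\in\operatorname{span}\{\one_{B_t}:t\in I\}$. Moving along this direction makes the iterate depend on the examples in $\supp v$. The next definition counts how often this can be done before the examples run out.

\begin{definition}
A \emph{chain} of length $L$ consists of disjoint intervals $I_1<\dots<I_L$ of steps, called \emph{windows}, and vectors $v_\ell\in\operatorname{span}\{\one_{B_t}:t\in I_\ell\}$ such that
\[
\supp v_\ell\not\subseteq\bigcup_{j<\ell}\supp v_j\qquad\text{for all }\ell\in[L].
\]
The chain is \emph{disjoint} if these supports are pairwise disjoint.
\end{definition}

The vectors of a chain are nonzero, and its length is at most $n$. Chains limit all algorithms, including those that never hold $w$ fixed.

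\begin{theorem}\label{thm:general}
Let $n,T\ge1$, $L\in[n+1]$ and $\sigma\in(0,1]$.
\begin{enumerate}
\item[(a)] There is a distribution over problems in $\cP$ such that, for every $T$-step schedule with no disjoint chain of length $L$ and every algorithm, with probability at least $0.9$,
\[
F(w_{T+1})-\min F\ge\frac1{16\sqrt L}.
\]
\item[(b)] The same holds with problems in $\cPL$, for every $T$-step schedule with no chain of length $L$.
\end{enumerate}
In both cases the losses are infinitely differentiable, and $\log d=O(n^3T+n\log(1/\sigma))$.
\end{theorem}

The proof is in Appendix~\ref{app:general}; here is the idea. The population loss is close to $\max_{\ell\le L}(\langle u_\ell,w\rangle-\ell\gamma)$ for hidden orthonormal vectors $u_\ell$, which must be discovered in order. Every example has a random name $z$. When its gradient discloses $u_\ell$, it also includes a tiny \emph{tag}: an orthogonal direction indexed by $(A,z)$, where $A$ is the set of names found in the tags of the query. The coefficient of $u_\ell$ in any combination of answers is proportional to the sum of its tag coefficients. So using $u_\ell$ means carrying tags. Because tags are indexed by whole sets, answers with different sets $A$ cannot cancel each other's tags.

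An example that finds its own name in $A$ withholds $u_\ell$. In part (a) it also adds a huge orthogonal vector, which the algorithm is forced to cancel. At any fixed $w$, a random example is very unlikely to be named, so the variance stays small. Every new direction therefore costs one more link of a chain. Two further devices keep the losses Lipschitz and deal with exact arithmetic. Once a direction is known, its tags inherit their sets from its own earlier tags. In addition, the thresholds for reading tags are random, so that no query lands where a set changes.

If all batches come from one partition into $k$ parts, every support is a union of parts, and chains have length at most $k$. Together with \eqref{eq:sgd}, this gives the following.

\begin{corollary}\label{cor:fixed}
If all epochs use the same partition into batches of size $b$, the dimension-free minimax risk over $\cPL$ is $\Theta(\sqrt{b/n})$ for every number of epochs.
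\end{corollary}

For $b=n$, this raises the $\widetilde\Omega(n^{-5/12})$ bound of \citet{kss} to a constant, for all full-batch algorithms. The quantifiers differ in one respect: their problem works for all $T$ at once, while ours is chosen after an arbitrary budget $T$ is fixed.

\section{Batch-size vs Multiple-epochs}\label{sec:law}
With reshuffling, extra epochs do eventually help. Our main theorem gives the exact rate.

\begin{theorem}\label{thm:law}
For every $n$, every divisor $b\le n/2$ of $n$, every $E\ge1$ and every $\sigma\in(0,1]$,
\[
\Risk(\cP;n,b,E)=\Theta\left(\frac1{\sqrt n}+\sqrt{\frac b{n+E}}\right).
\]
\end{theorem}

There are three regimes. For $E\le n$, one pass of mini-batch SGD is already optimal. For $n\le E\le nb$, the risk is of order $\sqrt{b/E}$. It reaches the $1/\sqrt n$ rate of single-sample SGD at $E\asymp nb$, that is, after order $n^2$ steps. For example, take $b=\sqrt n$ and $E=n$. The algorithm makes $n^{3/2}$ steps, yet it cannot improve on the rate $n^{-1/4}$ that was available after the first $\sqrt n$ of them.

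Both bounds, proved in Appendix~\ref{app:law}, come from a transition in the span of the batch indicators after order $b$ epochs. For a small constant $c$ and large $b$, every nonzero vector in the span of $cb$ epochs is likely to have $\Omega(b)$ nonzero entries. Each link of a disjoint chain then uses up either $\Omega(b)$ examples or a boundary between blocks of $cb$ epochs. Hence there are $O(n/b+E/b)$ links. For a large constant $C$, on the other hand, $Cb$ epochs span all of $\R^n$ with constant probability. An algorithm that waits that long at one point can solve for the gradient of one unused example and take an exact step of single-sample SGD.

\begin{remark}\label{rem:echo}
The lower bound is unchanged if, within each epoch, the algorithm may make any prescribed finite number of queries to that epoch's batches, in an order of its choice. It therefore also covers line searches and repeated steps on one batch.
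\end{remark}

\section{Lipschitz Losses}\label{sec:lip}
Assumption II permits large gradients on rare examples. Both Theorem~\ref{thm:law} and the GD lower bound of \citet{kss} use this freedom. The number of epochs needed to match SGD does not depend on it.

\begin{theorem}\label{thm:lip}
In the setting of Theorem~\ref{thm:law},
\[
\Risk(\cPL;n,b,E)=\Omega\left(\min\left\{\sqrt{\frac b{n\log n}},\ \Big(\frac b{nE}\Big)^{1/4}\right\}\right).
\]
In particular, if $b/\log n\to\infty$, then $\Theta(nb)$ epochs are necessary and sufficient for risk $O(1/\sqrt n)$ on $\cPL$.
\end{theorem}

So even with Lipschitz losses, the first $n/b$ epochs gain at most a factor $O(\sqrt{\log n})$ over one epoch. The proof, in Appendix~\ref{app:lip}, shows that all chains have length $O(k\log n+\sqrt T)$. The early vectors of a long chain must all vanish on the examples that the later vectors introduce, and arranging this takes long windows.

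We leave two questions open. The first is the exact rate on $\cPL$ for $E\ll nb$, where Theorems~\ref{thm:law} and~\ref{thm:lip} leave a gap. The second is whether the dimension of the hard problems, which is exponential here, can be made polynomial in $n$ and $T$.

\appendix

\section{Preliminaries}
\subsection{Basic rounding results}
\begin{lemma}\label{lem:round}
Let $V\subseteq\R^n$ be spanned by $0/1$ vectors. If $v\in V$ satisfies $|v_i|\le\eta$ for all $i\in J$, then some $v'\in V$ vanishes on $J$ and has $\|v-v'\|_\infty\le(n+1)!\,\eta$.
\end{lemma}
\begin{proof}
Take a $0/1$ matrix with column span $V$, and let $j$ be the rank of its rows in $J$. If $j=0$, take $v'=v$. Otherwise choose an invertible $j\times j$ submatrix within those rows. Its determinant is a nonzero integer. By Cramer's rule, some combination $u$ of the $j$ chosen columns, with coefficients at most $j!\,\eta$ in absolute value, agrees with $v$ on the $j$ chosen rows. These rows span all rows in $J$, so $u$ agrees with $v$ on $J$. Take $v'=v-u$.
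\end{proof}

\begin{lemma}\label{lem:cross}
Let $\lambda$ be uniform on a subinterval of $[1,2]$ of length $\delta$. Let $\|y\|,\|y'\|\le R$ and $h>0$. The sets $\{\alpha:|y[\alpha]|>\lambda h\}$ and $\{\alpha:|y'[\alpha]|>\lambda h\}$ differ with probability at most $\sqrt2R\|y-y'\|/(\delta h^2)$.
\end{lemma}
\begin{proof}
At most $2R^2/h^2$ coordinates can belong to either set. Each belongs to exactly one with probability at most $|y[\alpha]-y'[\alpha]|/(\delta h)$. Sum and apply Cauchy--Schwarz.
\end{proof}

\subsection{Linear dependencies among reshuffled batches}
Let $k\ge2$. Fix a set of whole epochs, containing $q$ batches in total, and a nonempty set $R\subseteq[n]$. Consider all expressions $v=c_0\one+\sum_tc_t\one_{B_t}$ in these batches with $v\ne0$ and $v|_R=0$. Let $m(R)$ be the least number of nonzero batch coefficients $c_t$ in such an expression, or $\infty$ if there is none. Note that $m(R)\ge1$.

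\begin{lemma}\label{lem:circuit}
If $|R|=r$, then for every $m\ge1$,
\[
\Pr(m(R)=m)\le\binom qm\binom rm(e^2b)^{\min\{m,k\}}\exp\Big(-\frac{(r-m)\min\{m,k\}}{16k}\Big).
\]
\end{lemma}
\begin{proof}
Take a minimal expression $c$, and let $I$ be the set of its $m$ batches. It has two properties.

First, zero is a most frequent value among the $k$ coefficients of each epoch. Otherwise we could subtract a more frequent value from all $k$ coefficients and add it to $c_0$, which would shorten the expression.

Second, the solutions $(c_0,(c_t)_{t\in I})$ of $v|_R=0$ form a line. Suppose they contained a plane through $c$. If the map from coefficients to $v$ is injective on this plane, a nonzero element with some $c_t=0$ contradicts minimality. Otherwise the plane contains $\tilde c\ne0$ that gives $v=0$. Then $\tilde c_t\neq0$ for some $t\in I$, and $c-(c_t/\tilde c_t)\tilde c$ contradicts minimality.

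Hence the equations at some $m$ indices $R_0\subseteq R$ determine $c$ up to scale. We take a union bound over $I$ and $R_0$, which gives the two binomial factors. For fixed $I$ and $R_0$, we bound the probability that the equations at $R_0$ determine such a $c$, with all $m$ batch coefficients nonzero and with the first property, and that $c$ solves the other equations.

Put $m'=\min\{m,k\}$. Select epochs that together contain between $m'$ and $2m'$ batches of $I$, and condition on the other epochs. In the selected epochs, replace the random partition by the model in which each index picks one of the $k$ batches independently and uniformly. Conditioning the batches of $I$ to have size $b$ restores their true law. Let $\pi(x)=e^{-x}x^x/x!$, which decreases on the nonnegative integers. For an epoch with $j$ batches of $I$, the conditioning event has probability $\pi(b)^j\pi(n-jb)/\pi(n)\ge(e\sqrt b)^{-j}$. So the change of model costs a factor of at most $(e^2b)^{m'}$.

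Now condition on the choices of the indices in $R_0$, which fixes $c$. The values $v_i$ for $i\in R\setminus R_0$ are independent. Each is a constant plus a sum of independent variables $X_a$, one for each selected epoch $a$. The largest atom of $X_a$ is at zero, and $p_a=\Pr(X_a\ne0)$ satisfies $\sum_ap_a\ge m'/k$.

The largest atom of an independent sum is at most that of any sub-sum. If some $p_a\ge1/8$, it is thus at most $7/8$. Otherwise choose a sub-sum whose $p_a$ add up to some $P\in[m'/(8k),1/4]$. This sub-sum is nonzero with probability between $P(1-P)$ and $P$, so its largest atom is at most $1-3P/4$. In both cases $\Pr(v_i=0)\le1-m'/(16k)$. Multiply over the $r-m$ indices.
\end{proof}

\section{Missing proofs from Section~\ref{sec:chains}}\label{app:general}
\subsection{Lower bound construction}
\paragraph{Parameters.} Put $\gamma=1/(4L^{3/2})$, $Q=2^{8n^2T}$ and $1/\delta=\lceil C_02^{9n^2T}/\sigma\rceil$. The absolute constant $C_0$ is large enough that $\delta Q\,p(n,T)\le1/100$ for each of the finitely many polynomials $p$ that arise below. Note that $L$ and $1/\gamma$ are bounded by polynomials in $n$, and that $(n+1)!\le Q$. Set
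\[
\varepsilon=\delta^6,\quad\mu=\delta^7,\quad\nu=\delta^8,\quad\kappa=\delta^{20},\quad\tau=\delta^{27},\quad\rho=\delta^{30},\quad N=\delta^{-150}.
\]
Set $M=\delta^{-28}$ for part (a) of Theorem~\ref{thm:general}, and $M=0$ for part (b).

\paragraph{Optimization variable.} A \emph{tag} is a pair $\alpha=(A,z)$ with $A\subseteq[N]$, $|A|\le n$ and $z\in[N]\cup\{*\}$. Its \emph{names} are the elements of $(A\cup\{z\})\setminus\{*\}$. For each \emph{level} $\ell\in[L]$, take a scalar coordinate $s_\ell$ and two vectors $y_\ell,p_\ell$ indexed by tags. Let $m$ be the total number of coordinates, and let $d=m(1+\delta^{-61})$. Then $\log d=O(n\log(1/\delta))$, as claimed.

The random problem is specified by a uniformly random $U\in\R^{d\times m}$ with orthonormal columns and an independent uniform $\lambda_0\in[1,3/2]$. For $w\in\R^d$, we write $s_\ell,y_\ell,p_\ell$ for the coordinates of $U^\top w$.

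\paragraph{Population loss.} Fix a smooth even probability density supported in $[-1/8,1/8]$, and let $\zeta_0,\dots,\zeta_L$ be independent draws from it. Define
\[
\Phi(a)=\En\max_{0\le\ell\le L}(a_\ell+\gamma\zeta_\ell).
\]
This function is smooth and convex, and $\max a\le\Phi(a)\le\max a+\gamma/8$. The derivative $\partial_\ell\Phi(a)$ is the probability that $\ell$ attains the maximum. Hence $\nabla\Phi$ is a probability vector, the second partial derivatives are $O(1/\gamma)$, and
\begin{equation}\label{eq:inactive}
\partial_\ell\Phi(a)=0\quad\text{whenever }a_\ell<\max a-\gamma/4.
\end{equation}
Define the convex $2$-Lipschitz function
\[
F^\circ(w)=\Phi\big(2\|w\|-3,\ s_1-\gamma,\ \dots,\ s_L-L\gamma\big).
\]

\paragraph{States.} Let $\rd(y,h)$ be the set of all names of tags $\alpha$ with $|y[\alpha]|>h$. If this set has more than $n$ elements, put $\rd(y,h)=\emptyset$ instead. For $\lambda\in[1,2]$, the \emph{state} of $w$ consists of the following data for every level $\ell$:
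\begin{itemize}
\item whether the level is \emph{open}, meaning $\|y_\ell\|>\lambda\tau$, or \emph{closed};
\item the set $A_\ell=\rd(y_\ell,\lambda\delta\|y_\ell\|)$ if the level is open, and $A_\ell=\emptyset$ otherwise;
\item the set $A'_\ell=\rd(y_{\ell-1},\lambda\nu)$, with $A'_1=\emptyset$.
\end{itemize}

\paragraph{Loss function.} Let $\chi(x)$ be $x$ clipped to $[-\kappa,\kappa]$, and let $\psi(x)=x-\chi(x)$. For $z\in[N]$, put $\beta_\ell=\one\{z\in A'_\ell\}$ and
\[
x_\ell=\begin{cases}s_\ell+\varepsilon y_\ell[A_\ell,*]&\ell\text{ open},\\ s_\ell+\varepsilon y_\ell[A'_\ell,z]&\ell\text{ closed},\end{cases}
\qquad a_0=2\|w\|-3,\qquad a_\ell=\psi(x_\ell)-\ell\gamma .
\]
Define
\begin{equation}\label{eq:loss}
f_{z,\lambda}(w)=\Phi(a)+\sum_{\ell=1}^L\partial_\ell\Phi(a)(1-\beta_\ell)\chi(x_\ell)+M\sum_{\ell\text{ closed}}\partial_\ell\Phi(a)\,\beta_\ell\,p_\ell[A'_\ell,z].
\end{equation}
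Let $f^\circ_z$ be the average of $f_{z,\lambda}$ over $\lambda\in[\lambda_0,\lambda_0+\delta]$, and let $\xi_z=f^\circ_z-F^\circ$. When $\|w\|\ge4$, we have $a_\ell\le(1+\varepsilon)\|w\|<a_0-\gamma/4$ for every $\ell\ge1$. Therefore
\begin{equation}\label{eq:far}
f^\circ_z(w)=F^\circ(w)=2\|w\|-3\qquad\text{for }\|w\|\ge4.
\end{equation}

\paragraph{Data distribution.} With probability $1-\delta$, the example $z$ is uniform on $[N]$. With probability $\delta$ it is the special example $0$, whose loss is
\[
f^\circ_0=F^\circ-\frac{1-\delta}{\delta N}\sum_{z\in[N]}\xi_z .
\]
The expected loss is then exactly $F^\circ$. Finally, $f(\cdot\,;z)$ and $F$ are obtained from $f^\circ_z$ and $F^\circ$ by \emph{mollification}, that is, convolution with a fixed smooth probability density supported in the ball of radius $\rho/2$.

\subsection{The construction is an SCO problem}
\begin{lemma}\label{lem:valid}
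For all $U$ and $\lambda_0$, the losses $w\mapsto f(2w;z)/8$ form a problem in $\cP$, which lies in $\cPL$ if $M=0$. Moreover, $F(w)-\min F\ge1/(2\sqrt L)$ whenever $|s_L|\le\kappa$ or $\|w\|>5$.
\end{lemma}
\begin{proof}
Fix $w$ with $\|w\|\le5$, and $w'$ with $\Delta=\|w-w'\|\le\tau$. Let $\mathcal N(w)$ be the set of names of all tags $\alpha$ such that $|y_\ell[\alpha]|>\nu/2$ at $w$ for some $\ell$. Then $|\mathcal N(w)|\le100(n+1)/\nu^2\le\delta^{-17}$. If $z\notin\mathcal N(w)$, every $\beta_\ell$ vanishes at both $w$ and $w'$, for every $\lambda$. We claim that for $z\in[N]$,
\begin{equation}\label{eq:lipxi}
|\xi_z(w)-\xi_z(w')|\le\Delta\cdot\begin{cases}\delta^2/2&\text{if }z\notin\mathcal N(w),\\2&\text{if }M=0,\\\delta^{-60}&\text{always.}\end{cases}
\end{equation}
For each $\lambda$, we first move from $w$ to $w'$ with the state frozen, and then switch to the state of $w'$. We postpone the last term of \eqref{eq:loss}.

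\emph{Frozen state.} Since $\psi'+\chi'=1$, the gradient of the first two terms of \eqref{eq:loss} is almost everywhere
\[
\partial_0\Phi(a)\nabla a_0+\sum_{\ell=1}^L\partial_\ell\Phi(a)\big(1-\beta_\ell\chi'(x_\ell)\big)\nabla x_\ell+O(L^2\kappa/\gamma).
\]
On the ball of radius $6$, we have $|\psi(x_\ell)-s_\ell|\le\kappa+6\varepsilon$ and $\|\nabla x_\ell-\nabla s_\ell\|=\varepsilon$. If all $\beta_\ell$ vanish, this gradient is thus within $O(L^2\varepsilon/\gamma)\le\delta^2/4$ of $\nabla F^\circ$. Nonzero $\beta_\ell$ add at most $1+\varepsilon$ in total.

\emph{Switching the state.} Write $y'_\ell$ for the value of $y_\ell$ at $w'$. Over the choice of $\lambda$:
\begin{enumerate}
\item[(i)] Level $\ell$ is open at exactly one of $w,w'$ with probability at most $\Delta/(\delta\tau)$.
\item[(ii)] The set $A'_\ell$ changes with probability at most $9\Delta/(\delta\nu^2)$, by Lemma~\ref{lem:cross}.
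\item[(iii)] The level is open at both points and $A_\ell$ changes with probability at most $3\Delta/(\delta^3\|y'_\ell\|)$. This is Lemma~\ref{lem:cross} for the normalized vectors, which are at distance at most $2\Delta/\|y'_\ell\|$. The event requires $\|y'_\ell\|>\tau$.
\end{enumerate}
A change of the tag used in $x_\ell$ moves $x_\ell$ by at most $2\varepsilon\|y'_\ell\|$. If the level is closed at either point, then $\|y'_\ell\|\le3\tau$. So the expected absolute change in $x_\ell$ is at most
\[
6\varepsilon\tau\Big(\frac\Delta{\delta\tau}+\frac{9\Delta}{\delta\nu^2}\Big)+\frac{6\varepsilon\Delta}{\delta^3}=O(\delta^3\Delta).
\]
The sum of the first two terms of \eqref{eq:loss} is $2$-Lipschitz in each $x_\ell$. A change in $\beta_\ell$ moves it by at most $\kappa$, which contributes at most $9\kappa\Delta/(\delta\nu^2)=9\delta^3\Delta$ in expectation. The total over all levels is $O(L\delta^3\Delta)\le\delta^2\Delta/4$.

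\emph{The last term.} It vanishes in the first two cases of \eqref{eq:lipxi}. In general, on the ball of radius $6$ it is bounded by $6M$, and it is $O(ML^2/\gamma)$-Lipschitz when the state is frozen. By (i)--(iii), the state changes with probability $O(L\delta^{-30}\Delta)$. This proves \eqref{eq:lipxi}.

By \eqref{eq:far} and \eqref{eq:lipxi}, every $\xi_z$ is Lipschitz, and almost everywhere
\[
\frac1N\sum_{z\in[N]}\|\nabla\xi_z\|^2\le\frac{\delta^4}4+\delta^{150-17-120}\le\delta^4.
\]
Hence $f^\circ_0-F^\circ$ is $\delta$-Lipschitz, and the gradient variance is at most $\delta^3+\delta^4\le\sigma^2$ almost everywhere. By Jensen's inequality, this bound holds everywhere after mollification. If $M=0$, all losses are $4$-Lipschitz.

The function $F$ is convex and $2$-Lipschitz, and $|F-F^\circ|\le\rho$. The unit vector with all $s_\ell=-1/\sqrt L$ shows that $\min F\le-1/\sqrt L+\gamma/8+\rho$. We also have
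\[
F(w)\ge\max\Big\{2\|w\|-3,\ s_L-\frac1{4\sqrt L}\Big\}-\rho .
\]
So $F$ has a minimizer of norm at most $2$, and the claimed gap follows. The rescaling gives the required normalization.
\end{proof}

\subsection{Scripted runs}
We work with $f$ before rescaling, and fix the schedule and the random seed of the algorithm. With probability at least $1-n\delta-n^2/N\ge0.99$, the samples are distinct and nonzero. Fix such a sample and relabel the names so that $z_i=i$. Only $U$ and $\lambda_0$ remain random.

An \emph{entry} is a state whose sets all lie in $[n]$, in which at most one closed level is marked as the \emph{frontier}. A \emph{script} is a sequence of $T$ entries. There are at most $(L+1)2^{(2n+1)L}\le2^{8n^2}$ entries, and hence at most $Q$ scripts. The entry at step $t$ \emph{reveals} the following linear forms on $\R^m$:
\begin{align*}
g_\ell&=s_\ell+\varepsilon y_\ell[A_\ell,*]&&(\ell\text{ open}),\\
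g_\ell&=\frac1{|B_t|}\Big(\sum_{i\in B_t\setminus A'_\ell}\big(s_\ell+\varepsilon y_\ell[A'_\ell,i]\big)+M\sum_{i\in B_t\cap A'_\ell}p_\ell[A'_\ell,i]\Big)&&(\ell\text{ the frontier}).
\end{align*}
It also defines the function
\[
G_t(w)=\Phi(a)+\sum_{\ell\text{ open}}\partial_\ell\Phi(a)\frac{|B_t\setminus A'_\ell|}{|B_t|}\chi(g_\ell)+\sum_{\ell\text{ frontier}}\partial_\ell\Phi(a)\,g_\ell .
\]
Here $a_0=2\|w\|-3$, $a_\ell=\psi(g_\ell)-\ell\gamma$ for open levels, and $a_\ell=-\ell\gamma$ for closed levels.

In the \emph{scripted run}, step $t$ is answered using the mollification of $G_t$, whether or not this is the true batch loss. (Extend the algorithm arbitrarily to answers on which it is undefined.) Let $W_t\subseteq\R^m$ be the span of the coefficient vectors of the forms revealed before step $t$. The scripted point $w_t$ does not depend on $\lambda_0$, and it depends on $U$ only through the restriction of $U$ to $W_t$.

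At each level, at most $nT$ coordinates of $y_\ell$ occur in the revealed forms. Every coefficient vector, and hence every vector of $W_t$, satisfies
\begin{equation}\label{eq:identity}
\varepsilon s_\ell=\sum_\alpha y_\ell[\alpha]\qquad\text{for all }\ell.
\end{equation}

\begin{lemma}\label{lem:events}
With probability at least $0.98$, the following hold for every script and every $t\le T+1$ with $\|w_t\|\le5$:
\begin{enumerate}
\item[(H)] $U^\top w_t$ is within distance $\rho$ of $W_t$.
\item[(S)] The state is the same for all $\lambda\in[\lambda_0,\lambda_0+\delta]$ and all points within distance $\rho$ of $w_t$. Its sets lie in $[n]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a script and $t$, and condition on $U|_{W_t}$. For each unit vector $u\perp W_t$, the vector $Uu$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. If $\|w_t\|\le5$, the expected squared distance in (H) is therefore at most $25m/(d-m)=25\delta\rho^2$. By Markov's inequality and a union bound, (H) fails somewhere with probability at most $25\delta Q(T+1)\le0.01$.

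Now fix $U$ satisfying (H). A level with $\|y_\ell\|<\tau/2$ at $w_t$ is closed throughout the $\rho$-ball. So the state is determined by comparing $\lambda$ with the ratios $\|y_\ell\|/\tau$ and $|y_\ell[\alpha]|/\nu$ for all levels, and $|y_\ell[\alpha]|/(\delta\|y_\ell\|)$ for the levels with $\|y_\ell\|\ge\tau/2$ at $w_t$. Throughout the ball, each ratio is within $4\rho/(\delta\tau)<\delta$ of its value at $w_t$.

If $y_\ell[\alpha]$ occurs in no previously revealed form, then $|y_\ell[\alpha]|\le\rho$ by (H), and its ratios stay below $1/2$. Thus only names in $[n]$ are read. At most $L(1+2nT)$ other ratios remain. The value of each at $w_t$ lies in $[\lambda_0-\delta,\lambda_0+2\delta]$ with probability at most $6\delta$. A union bound over scripts and steps finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
Assume (H) and (S). For part (a), read ``chain'' as ``disjoint chain'' throughout this subsection. Call $A\subseteq[n]$ \emph{$\ell$-spent at time $t$} if it contains the supports of a chain of length $\ell$ whose windows end before $t$. Every set is $0$-spent. Call the entry at step $t$ \emph{valid} if, at time $t$, the set $A_\ell$ is $\ell$-spent for every open level $\ell$, and $A'_\ell$ is $(\ell-1)$-spent when $\ell$ is the frontier.

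The next lemma shows that tags cannot be erased.

\begin{lemma}\label{lem:spent}
Consider a script whose entries before step $t$ are valid, and suppose $\|w_t\|\le5$. If at $w_t$ we have $\|y_\ell\|\ge\tau$ and $\delta\tau\le h\le2\delta\|y_\ell\|$, then $\rd(y_\ell,h)$ is $\ell$-spent at time $t$.
\end{lemma}
\begin{proof}
Use bars for the coordinates of the point of $W_t$ nearest to $U^\top w_t$. Since $h>\rho$, only tags that occur in revealed forms can exceed $h$. Their names lie in $[n]$, so the size cap in the definition of $\rd$ does not apply. Some tag $\alpha$ satisfies
\begin{equation}\label{eq:big}
|\bar y_\ell[\alpha]|\ge\frac{\|y_\ell\|}{2\sqrt{nT}}>3(n+1)!\,\delta\|y_\ell\|\ge h+\rho,
\end{equation}
so its names belong to $\rd(y_\ell,h)$. If $\alpha=(A,*)$, then $A$ is $\ell$-spent by validity, and we are done.

Otherwise $\alpha=(A,i_0)$ with $i_0\notin A$. Let $t_0<t$ be the first step with frontier $\ell$ and $A'_\ell=A$. By validity, $A$ is $(\ell-1)$-spent at time $t_0$. The coordinates $y_\ell[A,i]$ and $p_\ell[A,i]$ occur only at steps with this frontier and this set. Hence there is a vector $v$ in $V=\operatorname{span}\{\one_{B_{t'}}:t_0\le t'<t\}$ with
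\[
\bar y_\ell[A,i]=\varepsilon v_i\quad(i\in[n]\setminus A),\qquad\bar p_\ell[A,i]=Mv_i\quad(i\in A).
\]
Let $J$ consist of the indices $i\in[n]\setminus A$ with $|y_\ell[A,i]|\le h$, together with all of $A$ if $M>0$. For the former, $\varepsilon|v_i|\le h+\rho\le3\delta\|y_\ell\|$. For the latter, $\varepsilon|v_i|\le6\varepsilon/M\le3\delta\|y_\ell\|$.

By Lemma~\ref{lem:round} and \eqref{eq:big}, some $v'\in V$ vanishes on $J$ and has $v'_{i_0}\ne0$. Its support lies in $\rd(y_\ell,h)$ and is not contained in $A$. If $M>0$, its support is disjoint from $A$. So $v'$, with the window $[t_0,t-1]$, extends the chain that witnesses that $A$ is $(\ell-1)$-spent at time $t_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We show by induction that the true run is a scripted run with valid entries. Suppose this holds before step $t$, so that $w_t$ is a scripted point. It suffices to find a valid entry for which $G_t=|B_t|^{-1}\sum_{i\in B_t}f^\circ_i$ on the $\rho$-ball around $w_t$. The mollified functions then agree in a neighborhood of $w_t$, and so do all their derivatives.

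If $\|w_t\|>5$, take all levels closed, all sets empty and no frontier, and apply \eqref{eq:far}. Otherwise take the state given by (S). By (H), \eqref{eq:identity} and Cauchy--Schwarz, throughout the $\rho$-ball and for every example,
\begin{equation}\label{eq:small}
|s_\ell|,\ |x_\ell|\le\frac{3\sqrt{nT}}\varepsilon\max\{\|y_\ell(w_t)\|,\tau\}.
\end{equation}
For a closed level this is at most $6\sqrt{nT}\delta^{21}<\kappa$, so $\psi(x_\ell)=0$ and $\chi(x_\ell)=x_\ell$. In particular, the vector $a$ in \eqref{eq:loss} is the same for all examples, and equals the one in $G_t$.

Let $j$ be the lowest level with $\|y_j(w_t)\|<\mu$, if there is one. Mark it as the frontier if it is closed. Every other closed level $\ell$ satisfies $\ell>j$, because $2\tau<\mu$. By \eqref{eq:small}, $|x_j|\le3\sqrt{nT}\delta\le\gamma/2$. Thus $a_\ell=-\ell\gamma\le a_j-\gamma/2$, and $\partial_\ell\Phi(a)=0$ by \eqref{eq:inactive}. Averaging \eqref{eq:loss} over $z\in B_t$ now gives exactly $G_t$.

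This entry is valid. For an open level $\ell$, apply Lemma~\ref{lem:spent} with $h=\lambda\delta\|y_\ell\|$. For a frontier $j>1$, we have $\|y_{j-1}\|\ge\mu$, so the lemma applies to level $j-1$ with $h=\lambda\nu=\lambda\delta\mu$. For a frontier $j=1$ there is nothing to check. This completes the induction.

Now consider the output, and suppose $\|w_{T+1}\|\le5$. If $\|y_L\|\ge\tau$, Lemma~\ref{lem:spent} would give a chain of length $L$, and there is none. So $\|y_L\|<\tau$, and the bound \eqref{eq:small}, which also holds at $t=T+1$, gives $|s_L|\le\kappa$. Whatever the norm of $w_{T+1}$, Lemma~\ref{lem:valid} thus gives excess risk at least $1/(2\sqrt L)$. This becomes $1/(16\sqrt L)$ after rescaling. The events that we assumed have probability at least $0.97$.
\end{proof}

\section{Missing proofs from Section~\ref{sec:law}}\label{app:law}
\subsection{Few epochs span no sparse vector}
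\begin{lemma}\label{lem:distance}
There are a constant $c_1\in(0,1/4)$ and a function $\omega(b)\to0$ as $b\to\infty$ with the following property for all $k\ge2$. The batches of any fixed set of at most $c_1b$ epochs span a nonzero vector with at most $c_1b$ nonzero entries with probability at most $\omega(b)/n$, for all sufficiently large $b$.
\end{lemma}
\begin{proof}
These epochs contain $q\le c_1n$ batches. If such a vector exists, then $m=m(R)\le q$ for some $R$ whose complement has size $\lfloor c_1b\rfloor$.

\emph{Case 1: $m>k/64$.} Let $H$ be the binary entropy function in nats. Summing Lemma~\ref{lem:circuit} over $R$ and $m$ bounds the probability of this case by
\[
e^{2H(c_1)n}\,2^{c_1n}\,(e^2b)^{n/b}\,e^{-n/2048}\le e^{-n/4000},
\]
for $c_1$ small and $b$ large. Since $n\ge b$, this has the required form.

\emph{Case 2: $m\le k/64$.} Expose the $mb$ members of $m$ given batches one at a time. Each repeats an earlier index with conditional probability at most $mb/(n-mb)\le2m/k$. Suppose there are fewer than $mb/4$ repeats. Then more than $mb/2$ indices lie in exactly one of the batches, and at least $n-mb\ge b$ indices lie in none. So $c_0\one+\sum_tc_t\one_{B_t}$, with all $m$ batch coefficients nonzero, has at least $b/2$ nonzero entries, whether or not $c_0=0$. It cannot vanish on $R$.

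Put $\vartheta=32m/k\le1/2$. The probability of at least $mb/4$ repeats is at most $2^{mb}(2m/k)^{mb/4}=\vartheta^{mb/4}$. There are at most $(en/m)^m=(32eb/\vartheta)^m$ choices of batches. Also $\vartheta^m\le(32m/k)2^{1-m}\le32b/n$. So this case has probability at most
\[
\frac{32b}n\sum_{m\ge1}\big(32eb\,2^{2-b/4}\big)^m,
\]
which again has the required form.
\end{proof}

\subsection{$O(b)$ epochs span everything}
\begin{lemma}\label{lem:drift}
Let $k\ge2$, and let $V\subseteq\R^n$ be a subspace of codimension $r\ge1$ that contains $\one$. Adding the batches of a fresh epoch increases the dimension by at least $\min\{r,k\}/128$ in expectation.
\end{lemma}
\begin{proof}
The images of the standard basis vectors in $\R^n/V$ span this quotient and sum to zero. So $r+1$ of them are affinely independent. We can therefore choose $h=\min\{\lfloor(r+1)/2\rfloor,\lceil k/16\rceil\}$ disjoint pairs of indices whose differences $d_1,\dots,d_h$ in the quotient are linearly independent.

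Call a pair \emph{isolated} if its members lie in two different batches, neither of which contains a member of another pair. Two given indices share a batch with probability at most $1/k$. Hence each pair is isolated with probability at least $1-1/k-4(h-1)/k\ge1/4$.

Condition on the partition up to swaps within isolated pairs, and select one of the two batches of each isolated pair $p$. Its image in the quotient is a fixed vector plus $\theta_pd_p$, where the $\theta_p$ are independent fair bits. A linear map that sends these $d_p$ to a standard basis turns the images into the rows of a matrix $K+\operatorname{diag}(\theta)$, with $K$ fixed.

Expose the bits in order. Border a maximal invertible submatrix of the leading $(p-1)\times(p-1)$ block with row and column $p$. The resulting determinant is affine in $\theta_p$ with nonzero slope. So the rank of the leading block grows with probability at least $1/2$ at each stage. The expected gain is at least $h/8\ge\min\{r,k\}/128$.
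\end{proof}

\begin{lemma}\label{lem:span}
There is an integer constant $C_1$ such that, for $k\ge2$, the batches of $C_1b$ epochs span $\R^n$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Let $V$ denote the current span, which contains $\one$ after one epoch. Put $g=k/(2000b)$.

\emph{Step 1: no sparse orthogonal vector.} The support of a vector in $V^\perp$ cannot meet a batch in exactly one index. Place the members of a given set of size $m\le g$ into the batches of an epoch one at a time. To avoid singletons, at least $m/2$ of them must join an earlier member. This has probability at most $2^m(2m/k)^{m/2}$. Moreover,
\[
\sum_{1\le m\le g}\Big(\frac{en}m\Big)^m\Big(\frac{8m}k\Big)^{2m}=\sum_{1\le m\le g}\Big(\frac{64ebm}k\Big)^m\le0.1.
\]
So with probability at least $0.9$, after four epochs and at all later times, every nonzero $x\in V^\perp$ has more than $g$ nonzero entries.

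\emph{Step 2: small codimension.} Run $1280b$ more epochs. If the codimension still exceeds $k$ with probability $P$, Lemma~\ref{lem:drift} gives $n\ge1280b\cdot Pk/128$. Hence $P\le0.1$. Let $\mathcal G$ be the event that Step 1 succeeded and the codimension is now at most $k$. After $j$ further epochs, the same lemma gives $\En[\one_{\mathcal G}\operatorname{codim}V]\le ke^{-j/128}$.

\emph{Step 3: one last epoch.} Assume $\mathcal G$, and expose the first $\lfloor g/(2b)\rfloor+1$ batches of a new epoch in order. Before each of them, at most $g/2$ indices have been used, and the set $\Omega$ of unused indices has size at least $2b$. If $V\ne\R^n$, take a nonzero $x\in V^\perp$. It has more than $g/2$ nonzero entries in $\Omega$.

If one nonzero value fills a $1-1/(2b)$ fraction of $\Omega$, then the next batch contains only this value with probability at least $1/2$. Otherwise every value has frequency at most $1-g/(2n)$ in $\Omega$. Two distinct random indices of $\Omega$ then have different values with probability at least $g/(2n)$. Completing both with the same $b-1$ other random indices gives two uniformly distributed batches, and on that event at least one is not orthogonal to $x$. In either case the next batch enlarges $V$ with probability at least $g/(4n)$.

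The total gain cannot exceed the codimension, so
\[
\Pr(\mathcal G\text{ and }V\ne\R^n\text{ at the end})\cdot\frac g{2b}\cdot\frac g{4n}\le ke^{-j/128}.
\]
This probability is thus $O(b^4e^{-j/128})$, which is at most $0.1$ for some $j=O(b)$. The total failure probability is at most $0.3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}
\begin{proof}
Put $D=\min\{n,(n+E)/b\}$. We must show that the risk is $\Theta(1/\sqrt D)$.

\emph{Lower bound.} We claim that with probability at least $0.9$, all disjoint chains have length $O(D)$. Chains have length at most $n$, so we may assume that $E\le nb$ and that $b$ exceeds a large constant. Cut the epochs into consecutive blocks of $h=\lfloor c_1b\rfloor$ epochs, the last possibly shorter. There are $O(n)$ blocks. By Lemma~\ref{lem:distance}, with probability at least $0.9$, no block spans a nonzero vector with at most $c_1b$ nonzero entries. A disjoint chain then has at most $n/(c_1b)$ windows that lie inside a block. At most $E/h$ of its windows cross a boundary between blocks. This proves the claim.

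Apply Theorem~\ref{thm:general}(a) with a suitable $L=O(D)$, $L\le n+1$. Excess risk is nonnegative, so its expectation over the random problem, sample and schedule is $\Omega(1/\sqrt D)$. Hence some fixed problem attains this bound.

The same count applies if each epoch's list of batches is repeated $K$ times. That schedule can simulate any $K$ adaptively chosen queries per epoch, which proves Remark~\ref{rem:echo}.

\emph{Upper bound.} Let $D'=\min\{n,\lfloor E/(C_1b)\rfloor\}$, so that $\max\{k,D'\}=\Theta(D)$. If $D'\le k$, run mini-batch SGD during the first epoch and apply \eqref{eq:sgd}.

Otherwise start at $0$ and run $D'$ phases of $C_1b$ epochs each. During a phase, query the current iterate $w$ on every batch. If the batches of the phase span $\R^n$, solve for $\nabla f(w;z_i)$, where $i$ is the first index not yet used for an update. Then take an SGD step with $\eta=1/\sqrt{D'}$.

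Given the schedule, this is exactly single-sample SGD on fresh examples, with one step for each successful phase. By Lemma~\ref{lem:span} and Hoeffding's inequality, at least $D'/4$ phases succeed, except with probability at most $e^{-D'/8}$. If they do, output the average SGD iterate, whose expected excess risk is at most $3/\sqrt{D'}$ by \eqref{eq:sgd}. If not, output $0$, whose excess risk is at most $1$. The overall risk is $O(1/\sqrt{D'})$. This algorithm uses only gradients and needs no advance knowledge of the schedule.
\end{proof}

\section{Missing proofs from Section~\ref{sec:lip}}\label{app:lip}
\begin{lemma}\label{lem:chains}
Under reshuffling with $k\ge2$, with probability at least $0.9$ every chain has length $O(k\log n+\sqrt T)$.
\end{lemma}
\begin{proof}
Choose a small constant $c_2\in(0,1/2)$ and then a large constant $C_2$. Put $r=\lceil C_2(k\log n+\sqrt T)\rceil$ and $h=\lfloor c_2r/k\rfloor\ge1$. We rule out chains of length $5r$. We may assume $5r\le n$, and then $T\le n^2$.

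Suppose such a chain exists. From the support of each of its last $r$ vectors, choose an index outside all earlier supports. These indices form a set $R$ of size $r$ on which the first $4r$ vectors vanish. Cut the epochs into blocks of $h$. At most $E/h\le2T/(c_2r)\le r$ windows cross a block boundary. So at least $3r$ of the first $4r$ windows lie inside blocks, and one of the following holds for them.

\emph{Case 1: at least $r$ windows lie inside single epochs.} The batches of an epoch are disjoint, so each of these windows contains a batch that misses $R$. For fixed $R$, any $r$ given batches all miss $R$ with probability at most $(1-r/n)^{rb}$. A union bound over $R$ and the batches gives $(n^3e^{-r/k})^r\le0.05$.

\emph{Case 2: at least $2r$ windows cross an epoch boundary.} Keep every second such window. No two of those kept meet the same epoch. We obtain $r$ disjoint runs of at most $h$ consecutive epochs, each with $m(R)<\infty$. For a fixed $R$ and a fixed run, apply Lemma~\ref{lem:circuit} with $q\le c_2r$, treating $m\le k$ and $m>k$ separately:
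\[
\Pr(m(R)<\infty)\le\sum_{m=1}^k\big(e^2n^3e^{-r/(32k)}\big)^m+2^{c_2r}e^{H(c_2)r}(e^2n)^ke^{-r/32}\le e^{-r/(100k)}.
\]
Disjoint runs are independent. There are at most $n^r$ choices of $R$ and $E^{2r}\le n^{4r}$ choices of runs. So this case has probability at most $(n^5e^{-r/(100k)})^r\le0.05$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
By Lemma~\ref{lem:chains} and Theorem~\ref{thm:general}(b), the risk is $\Omega\big((k\log n+\sqrt T)^{-1/2}\big)$. Substituting $k=n/b$ and $T=nE/b$ gives the stated bound. If $b/\log n\to\infty$, then $k\log n=o(n)$. Risk $O(1/\sqrt n)$ therefore requires $T=\Omega(n^2)$, that is, $E=\Omega(nb)$. Since $\cPL\subseteq\cP$, Theorem~\ref{thm:law} shows that $nb$ epochs suffice.
\end{proof}

\end{document}
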